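# AI-Assisted Decision Making Beyond Squared Error: The Price of Stationary Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm repeatedly chooses which features a human decision-maker sees, and the human gradually learns how to weigh the features shown. Noti, Donahue, Kleinberg and Oren (EC 2025) proved that, with independent features and squared error, it is optimal to show the same subset in every round. They left other measures of error open. We study how far their theorem extends when the features are independent Gaussians and the human knows the intercept.

For their exponential learner and the loss $|\text{error}|^p$, a stationary sequence remains optimal when $p\le2$. When $p>2$, the worst-case ratio of the best stationary loss to the optimum, with $n$ features, is exactly $n^{p/2-1}$. For arbitrary learning curves, squared error is the only continuous, symmetric, monotone loss of polynomial growth for which the theorem holds. Nevertheless, for every such loss that is concave in the squared error, some stationary sequence is within a factor $4/3$ of optimal. This holds even when each feature has its own learning curve, and in that setting $4/3$ is best possible. For binary classification, a changing sequence can be almost perfect while no stationary sequence does appreciably better than guessing.

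## 1 Introduction

An algorithm that recommends diagnostic tests affects both today's diagnosis and what the doctor will know tomorrow. Noti et al. [7] model this interaction and reach a conclusion that makes deployment simple: the algorithm never needs to vary its recommendation. Some *stationary* sequence, which repeats one subset of tests forever, is optimal (their Theorem 5.5), and it can be found by sorting (their Proposition 5.7).

They score predictions by squared error. A hospital may care more than this about large mistakes, or may prefer a robust measure such as absolute error, or may only record whether a yes/no diagnosis was right. Noti et al. propose such measures as a direction for future work. We ask for which measures their theorem survives, and how much a stationary sequence can lose when it does not.

**A Tradeoff in the Timing of Errors.** Under squared error, the cost of misreading one test does not depend on how the other tests are read. Under other losses it does, and the algorithm faces a new choice.

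**Tradeoff 1.** *Concentrating vs. spreading errors: the algorithm can have the human learn a feature in rounds where other errors are already large, or in rounds where they are small.*

A loss that grows faster than the square favors spreading errors out, by introducing features one at a time. A loss that grows more slowly favors concentrating them. A stationary sequence concentrates all learning at the start, so one might expect it to be optimal in the second case. We will see that this is only approximately true in general.

**Model Summary.** The outcome is linear in $n$ independent features. In each round the algorithm shows at most $k$ of them. The human's squared error on a coefficient shrinks along a *learning curve* as that feature is shown. The algorithm minimizes a discounted sum of expected losses. The *price of stationarity* is the loss of the best stationary sequence divided by the optimal loss. The human knows the intercept, and the features are Gaussian unless stated otherwise.

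**Example.** Two tests have true coefficient $1$, and the doctor initially gives each the weight $3$. One use of a test teaches the doctor its coefficient. Let the discount factor be $\delta=0.98$, and let $M_t$ be the mean squared error in round $t$. The expected value of $|\text{error}|^p$ is proportional to $M_t^{p/2}$. As Table 1 shows, starting both tests at once is the best of four natural plans for $p=1$ and $p=2$. For $p=4$, delaying the second test by one round beats every stationary sequence.

| Sequence | $M_0,M_1,M_2,\dots$ | $p=1$ | $p=2$ | $p=4$ |
|---|---|---|---|---|
| No tests | $2,2,2,\dots$ | 70.71 | 100 | 200 |
| One test | $5,1,1,\dots$ | 51.24 | 54 | 74 |
| Both tests | $8,0,0,\dots$ | **2.83** | **8** | 64 |
| One, then both | $5,4,0,\dots$ | 4.20 | 8.92 | **40.68** |

*Table 1: The value of $\sum_t\delta^tM_t^{p/2}$ in the example.*

**Summary of Analytical Results.** We begin with the running example of [7], a human who learns all features at one exponential rate. For the loss $|\text{error}|^p$, the worst-case price of stationarity is exactly $\max\{1,n^{p/2-1}\}$ (Theorem 5.1). For $p\le 2$, an optimal sequence can be found among $O(n^2)$ stationary candidates. For $p=4$ the problem is NP-hard (Section 5.3).

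We then allow arbitrary learning curves. Among the losses defined in Section 3, only multiples of squared error always admit a stationary optimum. Two features with a common curve suffice to rule out every other loss (Theorem 6.1).

Our main approximation result shows that this failure is limited. For every loss that is concave in the squared error, the price is at most $4/3$, whatever the number of features, the budget and the discount factor (Theorem 6.2). The bound allows feature-specific curves, and with such curves it is tight for the loss $\log(1+\text{error}^2)$ (Proposition 6.3). For power losses with $p\ge1$, the bounds extend up to constants to non-Gaussian features with finite $p$-th moments (Corollary 6.4).

Finally, for binary classification, the gap in error rate between stationary and unrestricted sequences can approach $1/2$, the largest possible value (Proposition 7.1).

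## 2 Related Literature

The closest work is [7], whose model we use. Our proof for $p\le2$ follows its plan of extending a stationary suffix backwards, but requires a different exchange argument. Guan, Raman and Fang [3] extend the model to correlated features. They show that stationary sequences can then be arbitrarily bad and that optimization is NP-hard. They also prove an eventual-stationarity result for Lipschitz losses. Their negative results rely on correlation, whereas our features are always independent.

The model is related to bandits whose arms improve with use. Heidari, Kearns and Roth [4] show that playing a single arm is optimal over a fixed horizon. The discounted analogue follows from the index theorem of Gittins [1]. Song et al. [8] study subsets of improving arms. They show that constant policies can be suboptimal, and bound the gap by comparison with additive rewards. Our upper bound for $p>2$ is a comparison of this kind. For $p<2$ the same comparison gives a factor $n^{1-p/2}$, which Theorem 6.2 replaces by $4/3$.

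We also use two known techniques. One is to handle all concave costs at once through the functions $\min\{\cdot,\theta\}$, as in Goel and Estrin [2]. The other is to minimize a concave function of two linear quantities by enumerating extreme points, as in Nikolova et al. [6].

## 3 Model and Preliminaries

The outcome is $y=c+\sum_{i=1}^na_ix_i$. The features $x_i$ are independent, with mean zero and variance one. They are Gaussian everywhere except in Corollary 6.4. We do not require the $|a_i|$ to be distinct.

### 3.1 The Human

In round $t=0,1,\dots$, the human sees the features in $A_t$ and predicts $c+\sum_{i\in A_t}h_{i,t}x_i$. Let $m_i(t)$ count the selections of feature $i$ before round $t$, and let $d_i=(a_i-h_{i,0})^2$ be its initial *divergence*. Beliefs satisfy
$$(a_i-h_{i,t})^2=d_i\,\phi_i(m_i(t)),$$
where the learning curve $\phi_i$ is nonincreasing, starts at $1$ and tends to $0$.

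In [7] all features have a *common curve* $\phi$. The *exponential learner* with rate $w\in[0,1)$ updates a selected coefficient by $h\leftarrow wh+(1-w)a_i$. It has the common curve $\phi(m)=\omega^m$, where $\omega=w^2$ and $0^0=1$.

Write $B(A)=\sum_{i\notin A}a_i^2$ and $D(A)=\sum_{i\in A}d_i$. The prediction error $Z_t$ has mean zero and variance
$$M_t=B(A_t)+\sum_{i\in A_t}d_i\phi_i(m_i(t)).$$
For a fixed instance, $M_t$ is bounded over all rounds and sequences.

### 3.2 The Algorithm

A *loss* is a continuous even function $\ell$ of at most polynomial growth that is nondecreasing in $|z|$, satisfies $\ell(0)=0$, and is not identically zero. Let $\gamma_t=(1-\delta)\delta^t$ for $\delta\in(0,1)$. We treat $\gamma$ as a probability distribution on rounds. The algorithm chooses $\mathcal S=(A_t)_{t\ge0}$ with $|A_t|\le k$ to minimize
$$L(\mathcal S)=\sum_t\gamma_t\,\mathbb E\,\ell(Z_t).$$
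We write $A^\infty$ for the sequence that always selects $A$.

**Definition 3.1.** The *price of stationarity* of an instance is $\min_{|A|\le k}L(A^\infty)\big/\inf_{\mathcal S}L(\mathcal S)$, with $0/0=1$.

With Gaussian features, $\mathbb E\,\ell(Z_t)=\Psi(M_t)$, where $\Psi(M)=\mathbb E\,\ell(\sqrt M\zeta)$ and $\zeta$ is standard normal. The function $\Psi$ is continuous and nondecreasing, with $\Psi(0)=0$. For $\ell(z)=|z|^p$ we drop a constant factor and take $\Psi(M)=M^q$, where $q=p/2$.

**Definition 3.2.** A loss is *subquadratic* if it is a concave function of $z^2$.

Examples are $|z|^p$ for $p\le2$, the Huber loss, $\min\{z^2,1\}$, and the Cauchy loss $\log(1+z^2)$. For a subquadratic loss, $\Psi$ is an average of concave functions and hence concave.

## 4 Warm-up: Freezing a Random Round

One way to make a sequence stationary is to draw a round $s$ and use $A_s^\infty$. The next lemma analyzes this for additive costs. It also allows a set $G$ of rounds to be free of charge for the original sequence. In compensation, the frozen sequence receives one free initial round for each round of $G$ before $s$, and pays nothing if $s\in G$.

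**Lemma 4.1.** *Fix a sequence $(A_t)$, a nonnegative set function $f$, and nonincreasing functions $e_i$ that tend to zero. Put*
$$C_t=f(A_t)+\sum_{i\in A_t}e_i(m_i(t)),\qquad F(s,t)=f(A_s)+\sum_{i\in A_s}e_i(t).$$
*For a set of rounds $G$, let $g(s)=|\{r\in G:r<s\}|$. Draw $s,t$ independently from $\gamma$, and let $\mathcal E$ be the event that $s\notin G$ and $t\ge g(s)$. Then:*

*(a)* $\mathbb E[F(s,t)\mathbf 1_{\mathcal E}]\le\sum_{r\notin G}\gamma_rC_r$;

*(b)* $\Pr[\mathcal E]\ge(1-\gamma(G))^2$;

*(c)* $\Pr[t<g(s)]\le\gamma(G)$.

*Proof.* (a) The contribution of $f$ is at most $\sum_{s\notin G}\gamma_sf(A_s)$. Each $e_i$ is a nonnegative combination of the indicators $\mathbf 1[\,\cdot<m]$ for $m\ge1$. It therefore suffices to prove, for each $i$ and $m$, that
$$\Pr[i\in A_s,\ s\notin G,\ g(s)\le t<m]\le\gamma(H),\tag{1}$$
where $H$ consists of those among the first $m$ rounds selecting $i$ that lie outside $G$.

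Rounds $s\in H$ contribute at most $(1-\delta^m)\gamma(H)$. If $i$ is selected at most $m$ times, no other round contributes. Otherwise let $r$ be the round of its $(m+1)$-st selection. Every other contributing $s$ satisfies $s\ge r$, and hence $g(s)\ge m-|H|$. These rounds contribute at most
$$\delta^r\big(\delta^{m-|H|}-\delta^m\big)=\delta^m\big(\delta^{r-|H|}-\delta^r\big)\le\delta^m\gamma(H).$$
The last step holds because $H\subseteq\{0,\dots,r-1\}$, and the $|H|$ lightest rounds in this range have total weight $\delta^{r-|H|}-\delta^r$. Adding the two contributions gives (1).

(b) List the rounds outside $G$ as $s_0<s_1<\cdots$, so that $s_j=j+g(s_j)$. Then
$$1-\gamma(G)=\sum_j\gamma_j\delta^{g(s_j)},\qquad\Pr[\mathcal E]=\sum_j\gamma_j\delta^{2g(s_j)}.$$
Since $\sum_j\gamma_j\le1$, the claim follows from the Cauchy–Schwarz inequality.

(c) We have $\Pr[t<g(s)]\le(1-\delta)\,\mathbb E\,g(s)=(1-\delta)\sum_{r\in G}\delta^{r+1}\le\gamma(G)$. ∎

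Taking $G=\emptyset$, $f=B$ and $e_i=d_i\phi_i$ recovers the stationarity theorem of [7]. The case $G=\emptyset$ also handles large powers.

**Corollary 4.2.** *For the loss $|z|^p$ with $p\ge2$, arbitrary learning curves, and every sequence $\mathcal S$,*
$$\mathbb E_{s\sim\gamma}L(A_s^\infty)\le\min\{n,k+1\}^{p/2-1}L(\mathcal S).$$

*Proof.* Any $N$ nonnegative numbers satisfy $\sum c_j^q\le(\sum c_j)^q\le N^{q-1}\sum c_j^q$. The variance in a round is a sum of $n$ terms, one per feature. It is also a sum of at most $k+1$ terms, if $B(A)$ counts as one. Apply Lemma 4.1(a) with $G=\emptyset$ and $e_i=(d_i\phi_i)^q$, taking $f(A)=\sum_{i\notin A}|a_i|^p$ in the first case and $f(A)=B(A)^q$ in the second. ∎

## 5 Power Losses with Exponential Learning

For the exponential learner, squared error is the largest power at which a stationary sequence is always optimal.

**Theorem 5.1.** *Fix $p>0$, $n\ge1$ and $w\in[0,1)$. Over instances with $n$ Gaussian features, the exponential learner with rate $w$, and the loss $|z|^p$, the supremum of the price of stationarity is $\max\{1,n^{p/2-1}\}$.*

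### 5.1 Optimality of Stationary Sequences for $p\le2$

The main step is to rule out a change after the first round.

**Lemma 5.2.** *For the exponential learner and $0<p\le2$, the sequence $(A,A',A',\dots)$ has loss at least $\min\{L(A^\infty),L(A'^\infty)\}$.*

*Proof.* All three losses are continuous in $\omega$, so assume $\omega>0$. Write $B,D$ for $B(A),D(A)$, and $B',D'$ for $B(A'),D(A')$. The sequence has $M_0=B+D$. Since $D(A\cap A')\le\min\{D,D'\}$, for $t\ge1$ it has
$$M_t\ge B'+\big(D'-(1-\omega)\min\{D,D'\}\big)\omega^{t-1}.\tag{2}$$

Suppose first that $D'\le D$, so that (2) reads $M_t\ge B'+D'\omega^t$. If $B+D\ge B'+D'$, then $A'^\infty$ is at least as good in every round. Otherwise $B'-B>D-D'\ge(D-D')\omega^t$, and $A^\infty$ is at least as good in every round.

Now suppose that $\Delta=D'-D>0$, and put $b_t=B'+D\omega^t$. Then (2) reads $M_t\ge b_t+\Delta\omega^{t-1}$. If $B'\ge B$, then $A^\infty$ is again at least as good in every round. So assume $\alpha=B-B'>0$, and define, using signed integrals,
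$$X=\sum_t\gamma_t\int_\alpha^{\Delta\omega^t}\Psi'(b_{t+1}+u)\,du,\qquad Y=\sum_t\gamma_t\int_\alpha^{\Delta\omega^t}\Psi'(b_t+u)\,du.$$
Both converge absolutely. We have $L(A'^\infty)=L(A^\infty)+Y$, while the sequence in the lemma has loss at least $L(A^\infty)+\delta X$. It remains to show that $X<0$ implies $Y\le\delta X$.

The integrals count pairs $(t,u)$ positively on $R^+=\{\alpha<u<\Delta\omega^t\}$ and negatively on $R^-=\{\Delta\omega^t<u<\alpha\}$. The ratio of the two integrands is
$$\frac{\Psi'(b_t+u)}{\Psi'(b_{t+1}+u)}=\rho(v):=\Big(\frac{v+\omega D}{v+D}\Big)^{1-q},\qquad v=(B'+u)\,\omega^{-t}.$$
The function $\rho$ is nondecreasing because $q\le1$.

Let $v^*=\Delta(1+B'/\alpha)$. On $R^+$ we have $u\omega^{-t}<\Delta$ and $\omega^{-t}<\Delta/\alpha$, so $v\le v^*$. On $R^-$ both inequalities are reversed, so $v\ge v^*$. Consequently $Y\le\rho(v^*)X$. If $\rho(v^*)\ge\delta$ and $X<0$, this gives $Y\le\delta X$.

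If $\rho(v^*)<\delta$, consider the integrand of $Y-\delta X$, which is
$$\gamma_t\Psi'(b_t+u)-\gamma_{t+1}\Psi'(b_{t+1}+u).$$
It is negative on $R^+$. For fixed $u\in(0,\alpha)$, the rounds with $(t,u)\in R^-$ form a tail $t\ge t_u$. Over this tail the integrand telescopes to $\gamma_{t_u}\Psi'(b_{t_u}+u)\ge0$. Since $R^-$ is counted negatively, $Y-\delta X\le0$. ∎

*Proof of Theorem 5.1 for $p\le2$.* Suppose a sequence is constant from round $T+1$ on. The problem remaining at round $T$ is again an exponential instance, with divergences $d_i\omega^{m_i(T)}$. By Lemma 5.2, we can make the sequence constant from round $T$ on without increasing its loss. By induction, no eventually constant sequence beats the best stationary one. Freezing an arbitrary sequence at round $T$ changes its loss by $O(\delta^T)$, so the same holds for all sequences. ∎

### 5.2 The Price of Stationarity for $p>2$

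The lower bound uses features that are harmless to omit for a while but costly to omit forever. A stationary sequence must teach them all at once.

*Proof of Theorem 5.1 for $p>2$.* Corollary 4.2 gives the upper bound. For the lower bound, let $k=n$, and let $d_i=1$ and $a_i^2=\varepsilon$ for all $i$. We compare the sums $\sum_t\delta^tM_t^q$ as $\delta\to1$.

A stationary sequence that omits a feature costs at least $\varepsilon^q/(1-\delta)$, which tends to infinity. The cost of always selecting all features tends to $n^q/(1-\omega^q)$.

Now add one feature every $T$ rounds and never remove any. When $r$ rounds have passed since the latest addition, the selected features contribute at most $\omega^r/(1-\omega^T)$ to the variance. The others contribute at most $n\varepsilon$, and nothing after the last addition. The cost is therefore at most
$$(n-1)\sum_{r<T}\Big(n\varepsilon+\frac{\omega^r}{1-\omega^T}\Big)^q+\sum_{r\ge0}\Big(\frac{\omega^r}{1-\omega^T}\Big)^q.$$
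Letting $\varepsilon\to0$ and then $T\to\infty$, this tends to $n/(1-\omega^q)$. The resulting lower bound on the price tends to $n^{q-1}$. ∎

### 5.3 Computing Optimal Sequences

For subquadratic losses, the sorting rule of [7] still finds a best stationary sequence if we try several weights on divergence. By Theorem 5.1, this sequence is globally optimal for the exponential learner and $p\le2$.

**Proposition 5.3.** *For a common curve and a subquadratic loss, a best stationary sequence can be found by evaluating $O(n^2)$ candidates.*

*Proof.* The loss $L(A^\infty)=\sum_t\gamma_t\Psi(B(A)+D(A)\phi(t))$ is a concave nondecreasing function of the point $(B(A),D(A))$. Let $K$ be the convex hull of the feasible points plus the nonnegative quadrant. The function attains its minimum over $K$ at a vertex. Each vertex is the unique minimizer of $B+\eta D$ over $K$ for an open interval of values $\eta>0$.

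To minimize $B(A)+\eta D(A)$, select up to $k$ features with the largest positive values of $a_i^2-\eta d_i$. The order and signs of these values change at no more than $\binom n2+n$ values of $\eta$. One candidate from each resulting interval suffices. ∎

**Proposition 5.4.** *For $p=4$, computing the optimal loss from the rational inputs $a_i^2,d_i$ is NP-hard, even when $w=0$, $k=n$ and $\delta=3/4$.*

*Proof.* Scale an instance of Partition to have sum $2$, and append the number $2$. The resulting numbers $u_i$ sum to $4$. Some subset of them sums to $3$ exactly when the Partition instance is solvable.

For each $u_i$, create a feature with $a_i^2=u_i$ and $d_i=2u_i$. Add a feature $0$ with $a_0^2=8$ and $d_0=100$. We minimize $\sum_t\delta^tM_t^2$. Selecting feature $0$ for the first time in round $t$ costs at least $10^4\delta^t$, while selecting nothing from then on costs $576\,\delta^t$. So we may assume that feature $0$ is never selected.

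For $j\in\{0,1,\dots,\infty\}$, let $X_j$ be the sum of $u_i$ over features first selected in round $j$, where $\infty$ means never. Then
$$M_t\ge N_t(X):=8+2X_t+\sum_{j>t}X_j,$$
with equality if no feature is ever removed. Let $J(X)=\sum_t\delta^tN_t(X)^2$.

At $X^*=(3,1,0,\dots)$ we have $N=(15,10,8,8,\dots)$ and $J=444$. The partial derivatives there satisfy $\partial_{j+1}J-\partial_jJ=\delta^j(3N_{j+1}-2N_j)$, which is zero for $j=0$ and positive for $j\ge1$. Also $\partial_\infty J=\lim_j\partial_jJ$. Since $X\ge0$ and $\sum_jX_j=4$, the linear term in the expansion of the quadratic $J$ about $X^*$ is nonnegative. Hence
$$J(X)\ge444+(N_0(X)-15)^2=444+(X_0-3)^2.$$
The optimum is therefore $444$ if some subset sums to $3$, and is larger otherwise. ∎

## 6 Feature Selection with General Learning Curves

### 6.1 Only Squared Error Guarantees Stationarity

The theorem of [7] holds for every common curve. At that level of generality it extends to no other loss. The reason is that progress on one feature changes the marginal cost of errors on another. This acts as a non-exponential discount, under which a late start can pay off.

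**Theorem 6.1.** *Let $\ell$ be a loss that is not a multiple of $z^2$, and let $\delta\in(0,1)$. There is an instance with $n=k=2$, Gaussian features and a common curve in which no stationary sequence is optimal.*

*Proof.* Differentiating the Gaussian density shows that $\Psi$ is smooth on $(0,\infty)$, with
$$2M\,\Psi'(M)=\mathbb E\big[(\ell(\sqrt M\zeta)-\ell(\sqrt M))(\zeta^2-1)\big]>0.$$
If $\Psi'$ were a constant $\kappa$, then $\int_0^\infty(\ell(z)-\kappa z^2)e^{-z^2/2M}dz$ would vanish for all $M>0$. Uniqueness of the Laplace transform would give $\ell(z)=\kappa z^2$. So $\Psi'$ is not constant.

It follows that there are $v_0>v_1\ge v_2>0$ with
$$\frac{\Psi'(v_2)}{\Psi'(v_1)}>\frac{\Psi'(v_1)}{\Psi'(v_0)}.\tag{3}$$
Indeed, if $\Psi'(v_0)>\Psi'(v_1)$ for some $v_0>v_1$, take $v_2=v_1$. Otherwise $\Psi'(v_2)>\Psi'(v_1)$ for some $v_2<v_1$, and we take $v_0$ slightly above $v_1$.

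For $\tau\ge2$, let $b_0=v_0$, let $b_m=v_1$ for $1\le m<\tau$, and let $b_m=v_2$ for $m\ge\tau$. Set $\phi(m)=b_m/v_0$; we make it tend to zero at the end of the proof. The features have
$$a_1^2=2v_0,\quad d_1=v_0,\qquad a_2^2=\varepsilon\alpha,\quad d_2=\varepsilon v_0.$$
Let $\mathcal S_s$ select feature 1 always and feature 2 from round $s$ on. As $\varepsilon\to0$,
$$L(\mathcal S_s)-L(\{1\}^\infty)=\varepsilon\sum_{m\ge0}\gamma_{s+m}\Psi'(b_{s+m})(b_m-\alpha)+o(\varepsilon).$$
The sum has the sign of $\beta_s-\alpha$, where $\beta_s$ is the average of the $b_m$ with weights $\delta^m\Psi'(b_{s+m})$. As $\tau\to\infty$,
$$\beta_0\to v_1+\frac{v_0-v_1}{1+\frac\delta{1-\delta}\frac{\Psi'(v_1)}{\Psi'(v_0)}},\qquad\beta_{\tau-1}\to v_1+\frac{v_0-v_1}{1+\frac\delta{1-\delta}\frac{\Psi'(v_2)}{\Psi'(v_1)}}.$$
By (3), we can fix $\tau$ and $\alpha$ with $\beta_{\tau-1}<\alpha<\beta_0$. For small $\varepsilon$ we then have
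$$L(\mathcal S_{\tau-1})<L(\{1\}^\infty)<L(\mathcal S_0)=L(\{1,2\}^\infty).$$
The two stationary sequences that omit feature 1 have loss at least $\Psi(2v_0)>\Psi(v_0+\varepsilon\alpha)\ge L(\{1\}^\infty)$.

Finally, reset $\phi(m)=0$ for $m\ge N$. This changes each loss by $O(\delta^N)$, so the strict inequalities persist for large $N$. ∎

### 6.2 A Factor of 4/3 for Subquadratic Losses

Under a subquadratic loss, a sequence can teach cheaply in rounds where the error is already large. The subsets used in those rounds may be poor ones to freeze. We therefore discard the worst quarter of the rounds, measured by discounted weight, and freeze a random round among the rest.

**Theorem 6.2.** *Consider Gaussian features with arbitrary, possibly different, learning curves. For every sequence $\mathcal S=(A_t)$ there is a distribution $\nu$ on rounds such that, simultaneously for all subquadratic losses,*
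$$\mathbb E_{s\sim\nu}L(A_s^\infty)\le\tfrac43L(\mathcal S).$$
*In particular, the price of stationarity for a subquadratic loss is at most $4/3$.*

*Proof.* Choose $\mu$ with $\gamma\{s:M_s<\mu\}\le\frac34\le\gamma\{s:M_s\le\mu\}$. Set $\nu_s=\frac43\gamma_s$ when $M_s<\mu$ and $\nu_s=0$ when $M_s>\mu$. Spread the remaining probability over the rounds with $M_s=\mu$, in proportion to $\gamma$. Then $\nu\le\frac43\gamma$ everywhere.

On a bounded interval, $\Psi$ is a uniform limit of its piecewise linear interpolants. By concavity, each interpolant is a nonnegative combination of functions $\min\{\cdot,\theta\}$ with $\theta>0$. Since $\nu$ does not depend on $\Psi$, it suffices to treat one such function.

Apply Lemma 4.1 with $f=B$, $e_i=d_i\phi_i$ and $G=\{r:M_r>\theta\}$. Here $F(s,t)$ is the variance of $A_s^\infty$ in round $t$. A subscript $\nu$ will mean that $s\sim\nu$ and $t\sim\gamma$ independently. By part (a) and the bound $\nu\le\frac43\gamma$,
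$$\mathbb E_\nu\min\{F,\theta\}\le\mathbb E_\nu[F\mathbf 1_{\mathcal E}]+\theta\Pr\nolimits_\nu[\mathcal E^c]\le\tfrac43\sum_{r\notin G}\gamma_rM_r+\theta\Pr\nolimits_\nu[\mathcal E^c].$$
The original sequence has loss $\sum_{r\notin G}\gamma_rM_r+\theta\gamma(G)$. It remains to show that $\Pr_\nu[\mathcal E^c]\le\frac43\gamma(G)$.

If $\theta\ge\mu$, then $\nu(G)=0$. By part (c), $\Pr_\nu[\mathcal E^c]=\Pr_\nu[t<g(s)]\le\frac43\gamma(G)$.

If $\theta<\mu$, then $\nu=\frac43\gamma$ outside $G$. Put $u=1-\gamma(G)$. By part (b),
$$\Pr\nolimits_\nu[\mathcal E^c]\le1-\tfrac43u^2=\tfrac43(1-u)-\tfrac13(2u-1)^2\le\tfrac43\gamma(G).\qquad∎$$

The proof only freezes subsets that $\mathcal S$ already uses. It therefore applies to any fixed family of allowed subsets, such as those meeting a budget on the total cost of tests.

### 6.3 The Factor 4/3 Is Tight

The last inequality above is an equality at $u=1/2$. This suggests an instance in which one slowly learned feature masks the benefit of a second for half of the discounted time.

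**Proposition 6.3.** *Allow two Gaussian features to have different learning curves. For the Cauchy loss, the supremum of the price of stationarity is exactly $4/3$. For $|z|^p$ with $0<p<2$, it is at least $\frac23(1+2^{-p/2})$, which tends to $4/3$ as $p\to0$.*

*Proof.* In both cases $\Psi$ is continuous and unbounded. Fix $v>0$ and an integer $\tau\ge1$, and let $k=2$ and $\delta^\tau=\frac12$.

Feature 1 has $a_1^2=2v$ and $d_1=v$. Its curve equals $1$ for $m<\tau$ and $0$ afterwards. Feature 2 has $a_2^2=v$ and is learned in one selection. Choose $d_2$ so that $(1-\delta)\Psi(d_2)=\frac12\Psi(2v)$.

A stationary sequence that omits feature 1 has loss at least $\Psi(2v)$. The other two satisfy
$$L(\{1\}^\infty)=\tfrac12\Psi(2v)+\tfrac12\Psi(v),\qquad L(\{1,2\}^\infty)\ge\tfrac12\Psi(2v)+(\delta-\tfrac12)\Psi(v).$$
Selecting feature 1 always and feature 2 from round $\tau$ on has loss
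$$\tfrac12\Psi(2v)+\tfrac12(1-\delta)\Psi(d_2)=\tfrac34\Psi(2v).$$
Letting $\tau\to\infty$ shows that the supremum of the price is at least $\frac23\big(1+\Psi(v)/\Psi(2v)\big)$. This proves the claim for $|z|^p$. For the Cauchy loss, $\Psi(2v)\le\Psi(v)+\log2$, so the bound tends to $4/3$ as $v\to\infty$. Theorem 6.2 gives the matching upper bound. ∎

### 6.4 Non-Gaussian Features

For power losses, normality affects only the constants. We use the Marcinkiewicz–Zygmund inequality [5]. For each $p\ge1$ there are constants $c_p,C_p>0$ such that all independent mean-zero variables $X_i$ with finite $p$-th moments satisfy
$$c_p\,\mathbb E\Big(\sum_iX_i^2\Big)^{p/2}\le\mathbb E\Big|\sum_iX_i\Big|^p\le C_p\,\mathbb E\Big(\sum_iX_i^2\Big)^{p/2}.$$

**Corollary 6.4.** *Fix $p\ge1$. Over independent standardized features with finite $p$-th moments, the worst-case price of stationarity for $|z|^p$ with budget $k\ge1$ is $\Theta_p(\max\{1,k^{p/2-1}\})$. This holds both for common and for feature-specific curves.*

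*Proof.* The lower bound is Theorem 5.1 with $n=k$. For the upper bound, we first note that, with $F$ as in the proof of Theorem 6.2,
$$\mathbb E_{s,t\sim\gamma}F(s,t)^q\le K\sum_t\gamma_tM_t^q.\tag{4}$$
For $p\ge2$ this is Corollary 4.2, with $K=(k+1)^{q-1}$. For $p<2$, repeat the proof of Theorem 6.2 with $\nu=\gamma$. Lemma 4.1(b) gives $\Pr[\mathcal E^c]\le2\gamma(G)$, so $K=2$ works.

For each realization $x$ of the features, apply (4) with $a_i^2x_i^2$ and $d_ix_i^2$ in place of $a_i^2$ and $d_i$. The law of $s$ does not depend on $x$, so we may average over $x$. Applying the Marcinkiewicz–Zygmund inequality to both sides gives $\mathbb E_{s\sim\gamma}L(A_s^\infty)\le(KC_p/c_p)L(\mathcal S)$. ∎

## 7 Binary Classification

Now let $c=0$, and count a mistake whenever the prediction and the outcome have different signs. A prediction of zero is resolved by a coin flip, so the empty set has error rate $1/2$. Otherwise, for Gaussian features, the probability of a mistake is $1/\pi$ times the angle between $a$ and the vector of weights the human uses.

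Only the direction of the weights matters. By staggering the features, the algorithm can make the human's errors proportional to the truth long before they become small. The following worst-case construction uses very large initial errors.

**Proposition 7.1.** *For every $w\in(0,1)$ and $\varepsilon\in(0,1)$, there is a Gaussian instance with the exponential learner of rate $w$ in which some sequence has discounted error rate at most $\varepsilon$, while every stationary sequence has discounted error rate at least $\frac12-\varepsilon$.*

*Proof.* Choose, in this order, $n\ge4$ with $\frac1\pi\arccos(2/\sqrt n)\ge\frac{1-\varepsilon}2$, an integer $T$ with $2nw^T\le1$, a discount factor with $\delta^{nT}\ge1-\varepsilon$, and an integer $N$ with $\delta^N\le\varepsilon$. Let $k=n$, $a_i=1$ and $h_{i,0}=1+w^{-N-iT}$. After $m$ selections, the weight of feature $i$ is $1+w^{m-N-iT}$.

Select feature $i$ from round $(n-i)T$ on. In every round $t\ge nT$, all weights equal $1+w^{t-N-nT}$, so the human makes no mistakes. The error rate is at most $1-\delta^{nT}\le\varepsilon$.

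Now consider $A^\infty$ with $A\ne\emptyset$, and let $j=\max A$. In rounds $t\le N$, every other selected weight is at most $2w^Th_{j,t}$. The selected weights thus sum to at most $2h_{j,t}$, and the cosine of their angle with $a$ is at most $2/\sqrt n$. The error rate is at least $(1-\varepsilon)^2/2\ge\frac12-\varepsilon$. ∎

## 8 Discussion

Whether a fixed display of features is adequate depends on how mistakes are scored. With Gaussian features and a subquadratic loss, a fixed display costs at most a third more than the best schedule. It costs nothing extra under absolute error and exponential learning. When large mistakes are penalized more heavily than by the square, introducing features gradually can reduce the loss by a factor polynomial in their number. The classification example bears on the concern about manipulation raised in [7], since the algorithm obtains accurate decisions from a human whose coefficients remain far from the truth.

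Some constants remain undetermined. Our tight example for $4/3$ uses two different learning curves. For a common curve, we have shown only that the worst-case price over subquadratic losses lies in $(1,4/3]$. For absolute error with feature-specific curves, it lies between $(2+\sqrt2)/3\approx1.138$ and $4/3$.
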